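# BOUNDING THE ELBOW SET ALONG THE SOLUTION PATH OF GAUSSIAN MULTICATEGORY SUPPORT VECTOR MACHINES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Each step of the path algorithm of Lee and Cui (2006) solves a linear system indexed by the elbow set, and they asked for a theory of how this set grows as the regularization parameter $\lambda$ decreases. We study the question for a fixed Gaussian kernel and $n$ i.i.d. observations from $k$ classes in $\mathbb R^p$. Suppose that, on some ball, the class densities are continuous, the labels are noisy and the most probable class is unique. Put $L=\log(1/\lambda)$. For large $n$ and each small $\lambda$, the elbow size is with high probability at least of order $\min\{n,(L/\log L)^p\}$ for bounded covariates, and $\min\{n,L^{p/2}\}$ in general. Suppose also that the covariates have a bounded density and that each class has conditional probability above $1-1/k$ on a set of positive probability. The first bound is then sharp up to a factor $(\log n)^p$, and up to a constant if $p=1$ or $L$ exceeds a fixed positive power of $n$.

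*Key words and phrases:* Early stopping, elbow set, Gaussian kernel, multicategory support vector machine, solution path.

## 1. Introduction

Path algorithms compute a regularized estimator for all values of its tuning parameter $\lambda$. Hastie, Rosset, Tibshirani and Zhu (2004) gave one for the binary support vector machine (SVM), and Lee and Cui (2006) gave one for the multicategory SVM (MSVM) of Lee, Lin and Wahba (2004). The cost of both depends on the number of joints in the path and on the size of the linear system solved at each joint. The former can be exponential in the worst case (Gärtner, Jaggi and Maria (2012)). The latter is essentially the size of the elbow set, which records the observations lying exactly on a margin.

This paper concerns the elbow set. In a simulation with the Gaussian kernel in the plane, Lee and Cui (2006, Section 5) saw its size rise steadily until $\lambda$ was near its best value, and then level off. They asked for a theoretical explanation, in the hope of obtaining a rule for early stopping.

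Earlier results address related counts. Steinwart (2003, 2004) showed that on noisy data a positive fraction of the observations are support vectors, and found the limiting fraction for the binary Gaussian SVM under suitable conditions. That count includes all margin violations, so it gives no lower bound on the elbow. The elbow size estimates the degrees of freedom in support vector regression and kernel quantile regression (Gunter and Zhu (2007), Li, Liu and Zhu (2007)), where the response is continuous. For the hard margin SVM, Adams, Farnell and Story (2020) bound the number of support vectors of linear machines, Hsu, Muthukumar and Xu (2020) show that all observations can lie on the margin in high dimension, and Paccolat, Spigler and Wyart (2020) give scaling arguments for isotropic kernels. None of these gives the growth of the elbow set along the path.

We prove a lower bound that holds for finite samples and at every small $\lambda$. With $L=\log(1/\lambda)$, and under a local noise condition, the elbow size is with high probability at least of order
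$$\min\{n,(L/\log L)^p\}$$
for bounded covariates. For arbitrary covariates the same bound holds when $\lambda\le n^{-3}$, and the bound $\min\{n,L^{p/2}\}$ holds otherwise. Nothing is assumed about the population solution. Under further conditions on the distribution we prove upper bounds that match up to powers of $\log n$, and in some cases up to constants. The elbow set is then polylogarithmic in $n$ at $\lambda=n^{-a}$, for every fixed $a>0$, and goes on to reach size of order $n$.

The quantity $(L/\log L)^p$ is familiar as the number of terms needed to approximate functions in the Gaussian space to accuracy $\lambda$ (see Kühn (2011)). Approximation naturally leads to upper bounds. The lower bound must explain why observations are forced onto the margin, and it comes from estimating the influence of one observation in two ways. Label noise makes the population risk curved, so the influence is small. If the elbow set were small, it would leave a direction unconstrained, and the influence would be large.

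Section 2 sets up the problem and collects facts about the kernel. Section 3 proves the lower bound, and Section 4 shows how close it is to the truth. Section 5 applies the results to the example of Lee and Cui, and Section 6 describes what remains open.

## 2. Multicategory SVM and Elbow Sets

Let $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathbb R^p\times\{1,\dots,k\}$, where $k\ge2$. Write $P$ for their law and $P_n$ for the empirical law. Fix $\gamma>0$. Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,x')=\exp(-\gamma|x-x'|^2)$, and put $K_x=K(x,\cdot)$ and $\mathcal H_0=\{h\in\mathcal H^k:\sum_jh^j=0\}$.

We take equal misclassification costs and replace the usual coordinates $f^j$ by $g^j=\{(k-1)f^j+1\}/k$. After a factor $k/(k-1)$ is absorbed into $\lambda$, the MSVM minimizes
$$P_n\ell_g+\frac\lambda2\|h\|^2,\qquad \ell_g(x,y)=\sum_{j\ne y}g^j(x)_+, \tag{2.1}$$
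over $g=\beta+h$ with $\beta\in\mathbb R^k$, $\sum_j\beta^j=1$ and $h\in\mathcal H_0$. An index $(i,j)$ with $j\ne Y_i$ belongs to the *elbow set* $\mathcal E_\lambda$, the *upper set* or the *lower set* according as $g^j(X_i)$ is zero, positive or negative.

A function $g$ is optimal if and only if there are multipliers $\alpha_i^j\in[0,1]$, equal to one on the upper set and to zero on the lower set and for $j=Y_i$, such that
$$\sum_i\alpha_i^1=\dots=\sum_i\alpha_i^k,\qquad w^j:=n\lambda h^j=-\sum_i(\alpha_i^j-\bar\alpha_i)K_{X_i}. \tag{2.2}$$
Here $\bar\alpha_i=k^{-1}\sum_j\alpha_i^j$.

The component $h$ is unique, and comparison with a constant function gives $\|h\|^2\le2/\lambda$. The intercept need not be unique. Given one set of optimal multipliers, the optimal intercepts are those for which $g^j(X_i)\ge0$ whenever $\alpha_i^j>0$, and $g^j(X_i)\le0$ whenever $\alpha_i^j<1$ and $j\ne Y_i$. The three index sets are constant on the relative interior of this polyhedron, and the elbow set is smallest there. In Section 3 the index sets refer to the relative interior. All our theorems hold for every choice of optimal intercept.

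If $\beta^l<-\|h\|$ and $\beta^j>\|h\|$, then moving these intercepts slightly toward each other raises no loss. Hence the solution $\hat g$ whose intercept has least norm satisfies
$$\|h\|\le(2/\lambda)^{1/2},\qquad \max_j|\beta^j|\le1+k(2/\lambda)^{1/2}. \tag{2.3}$$
By the same argument and weak compactness, $F(g)=P\ell_g+\lambda\|h\|^2/2$ has a minimizer $g_\lambda=\beta_\lambda+h_\lambda$ satisfying (2.3). It obeys the population form of (2.2): there are multipliers $\alpha^j(x,y)$ with equal expectations, subject to the same sign rules, such that $\lambda h_\lambda^j=-E[(\alpha^j-\bar\alpha)K_X]$.

The lower bound needs only the following local condition.

**(A)** On some closed ball the measures $P(X\in dx,Y=j)$ have continuous densities $q_j$. With $q=\sum_jq_j$ and a suitable numbering of the classes, $\max_{j\ne1}q_j<q_1<q$ on that ball.

After translating and rescaling, which changes only $\gamma$, we may assume that this ball is $3B$, where $B$ is the closed unit ball. Throughout,
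$$L=\log(1/\lambda),\qquad D=L/\log L .$$
The positive constants $c$, $C$ and $\lambda_0$ may depend on $P$, $k$, $p$ and $\gamma$, but never on $n$ or $\lambda$. The values of $c$ and $C$ may change from line to line.

Let $T_d$ denote Taylor expansion at the origin to degree $d$, and let $[Q]$ be the largest absolute coefficient of a polynomial $Q$.

**Lemma 1.**

(a) *Every $h\in\mathcal H$ extends to an entire function. If $R\ge1$, $d\ge4R^2$ and $z\in\mathbb C^p$ has $|z|\le R$, then $|h(z)-T_dh(z)|\le(CR^2/d)^{d/2}\|h\|$.*

(b) *Let $Q$ have degree at most $d$, where $d\ge1$. Then $[Q]$, $\sup_B|Q|$ and $\sup_{z\in\mathbb C^p,|z|\le12}|Q(z)|$ agree up to factors $C^d$. Moreover, $\|Qe^{-\gamma|x|^2}\|\le(Cd)^{d/2}[Q]$.*

(c) *Let $f\not\equiv0$ be entire, $x_0\in B$ and $N\ge1$. Suppose that $|f(z)|\le e^N|f(x_0)|$ for $|z|\le12$. For $0<\tau\le1/2$, the set $\{x\in B:|f(x)|\le\tau^{CN}|f(x_0)|\}$ has volume at most $\tau$.*

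**Proof.** The functions $\{(2\gamma)^{|\nu|}/\nu!\}^{1/2}x^\nu e^{-\gamma|x|^2}$ form an orthonormal basis of $\mathcal H$ (Steinwart, Hush and Scovel (2006)). This gives the norm bound in (b), and an entire extension with $|h(z)|\le e^{2\gamma|z|^2}\|h\|$. Cauchy's estimate for $s\mapsto h(sz)$ on $|s|=\sqrt d/R$ proves (a). For the rest of (b), apply the Chebyshev growth bound in each variable on a cube inside $B$, and then Cauchy's estimate.

For (c) we use Cartan's estimate (Levin (1996, Lecture 11)). Suppose that $\varphi$ is analytic on $|s|\le2er$, with $|\varphi(0)|=1$ and $|\varphi|\le e^N$. For small $\eta>0$, the estimate states that $\log|\varphi|>-N\log(15e^3/\eta)$ on $|s|\le r$, outside discs whose radii sum to at most $\eta r$. Apply this with $r=2$ and $\eta=c\tau$ on each ray from $x_0$, and integrate in polar coordinates. ∎

We also use three standard facts about VC classes (Devroye, Györfi and Lugosi (1996, Chapters 12 and 13)).

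1. The sets $\{Q\ge0\}$ with $\deg Q\le d$ have VC dimension at most $(d+1)^p$.
2. A class of dimension $v$ has at most $(N+1)^v$ traces on $N$ points.
3. For each $\delta>0$ there are $c,C>0$ such that, if $v\le cn$, then $|P_n-P|\le\delta$ on the whole class with probability at least $1-Ce^{-cn}$.

## 3. Lower Bound

Condition (A) is assumed throughout this section. In Sections 3.1 and 3.2, put $\omega=D$ if $X$ is bounded and $\omega=\sqrt L$ otherwise.

### 3.1. Curvature of the Population Risk

The curvature of a hinge risk comes from its margins, as in the Hessian formula of Koo, Lee, Kim and Park (2008) for the linear SVM. We show that the margins of $g_\lambda$ contribute curvature in every ball of radius $C/\omega$ near the origin. For a difference $u=g-g_\lambda$, write $u_h$ for its component in $\mathcal H_0$, and put $|u|_B=\max_j\sup_B|u^j|$.

**Lemma 2.** *There is $c_0>0$ with the following property. Let $d=\lfloor c_0\omega\rfloor$ and $\varepsilon=d^{-d/4}$, and define*
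$$\|u\|_*=\max\{\|u_h\|,\ |u|_B/\varepsilon\}.$$
*If $\lambda\le\lambda_0$ and $g_\lambda+u$ satisfies (2.3), then $\Delta(u):=F(g_\lambda+u)-F(g_\lambda)\ge\lambda\|u\|_*^2/2$.*

**Proof.** On $3B$ define the nonnegative functions
$$a^j(x)=\sum_y\alpha^j(x,y)q_y(x),\qquad b^j=q-q_j-a^j.$$
Then $a^j=0$ where $g_\lambda^j<0$, and $b^j=0$ where $g_\lambda^j>0$. Expand $F$ about $g_\lambda$ and cancel the linear terms by the optimality conditions. Discarding the nonnegative contribution from outside $3B$ leaves
$$\Delta(u)\ge\frac\lambda2\|u_h\|^2+\sum_j\int_{3B}\big\{b^j(g_\lambda^j+u^j)_++a^j(g_\lambda^j+u^j)_-\big\}\,dx. \tag{3.1}$$

*Step 1: both $a^j$ and $b^j$ have mass in every small ball.* Fix $x_0\in2B$. There is $\psi\in\mathcal H$ with $\|\psi\|\le\lambda^{-1/4}$ such that $\psi\ge c$ within distance $c/\omega$ of $x_0$, and
$$0\le\psi(x)\le C(1+\omega|x-x_0|)^{-p-1}$$
on the support of $X$.

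If $X$ is unbounded, take $\psi(x)=\prod_{s=1}^p\sigma(x_s-x_{0s})^{2p}$ with $\sigma(t)=\sin(c_1\omega t)/(c_1\omega t)$. Its Fourier transform is supported in a cube of side $4pc_1\omega$. Therefore
$$\|\psi\|^2=C\int|\hat\psi(\xi)|^2e^{|\xi|^2/(4\gamma)}d\xi\le Ce^{Cc_1^2L}.$$
If $|X|\le R$, use instead $\sigma(t)=\sin(m\arcsin t')/(mt')$, where $t'=t/(R+2)$ and $m$ is an odd integer nearest to $c_1\omega$, and multiply the product by $e^{-\gamma|x|^2}$. This $\sigma$ is a polynomial of degree $m-1$, bounded by $\min\{1,1/(m|t'|)\}$ for $|t'|\le1$. Lemma 1(b) gives $\|\psi\|\le(Cm)^{Cm}$. In both cases a small $c_1$ gives the required norm.

Let $B_0$ be the ball with center $x_0$ and radius $r=\kappa/\omega$, where $\kappa\ge1$ is a constant to be chosen. For small $\lambda$ we have $B_0\subset3B$ and
$$\int_{B_0}\psi\ge c\omega^{-p},\qquad E[\psi(X);X\notin B_0]\le C(\kappa^{-1}+\omega^{-1})\omega^{-p},$$
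with constants independent of $\kappa$. Optimality gives
$$|E[(\alpha^j-\alpha^l)\psi(X)]|=\lambda|\langle h_\lambda^j-h_\lambda^l,\psi\rangle|\le C\lambda^{1/4}.$$
By taking $\kappa$ large and then $\lambda_0$ small, we make every $|\int_{B_0}\psi(a^j-a^l)|$ an arbitrarily small multiple of $\int_{B_0}\psi$.

At each point some coordinate of $g_\lambda$ is positive, so $\sum_la^l\ge q-q_1\ge c$. For $j\ne1$ we also have $b^j\ge(q_1-q_j)+(a^1-a^j)$. Integrating these inequalities against $\psi$ gives, with $\kappa$ now fixed,
$$\int_{B_0}a^j\ge cr^p,\qquad\int_{B_0}b^j\ge cr^p\qquad(j\ne1). \tag{3.2}$$

*Step 2: a perturbation on a small ball is costly.* Let $j\ne1$ and suppose that $u^j\ge t>0$ on $B_0$. By (2.3), $t\sqrt\lambda\le C$. We claim that
$$\int_{B_0}b^j\,1\{g_\lambda^j>-t/2\}\ge cr^pt\sqrt\lambda. \tag{3.3}$$
This follows from (3.2) if the integral is at least half of $\int_{B_0}b^j$.

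Otherwise both $\{g_\lambda^j\le-t/2\}$ and $\{g_\lambda^j\ge0\}$ occupy volume at least $cr^p$ in $B_0$. Let $v$ be $g_\lambda^j$ truncated to $[-t/2,0]$. The $L^1$ Poincaré inequality gives $\int_{B_0}|\nabla v|\ge ctr^{p-1}$. Since $|\nabla g_\lambda^j|\le C\lambda^{-1/2}$, the set $\{-t/2<g_\lambda^j<0\}$ has volume at least $ctr^{p-1}\sqrt\lambda$ in $B_0$. On this set $b^j=q-q_j\ge c$, which proves (3.3).

The case $u^j\le-t$ is symmetric, with $a^j$ in place of $b^j$. By (3.1) and the continuity of $u^j$,
$$\min_{B_0}|u^j|\le C\omega^{p/2}\lambda^{1/4}\{\Delta(u)/\lambda\}^{1/2}. \tag{3.4}$$

*Step 3: from small balls to $B$.* Let $Q=T_du^j$, including the intercept, and let $M=\sup_B|Q|$. Suppose that $M>0$, and let $x_0$ maximize the modulus of $W=Q\cdot(1-|x|^2/4)^d$ on $2B$. This maximum is at least $(3/4)^dM$, whereas $|Q|\le C^dM$ on $2B$. Hence $x_0$ is at distance at least $c$ from the boundary of $2B$.

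Bernstein's inequality for polynomials at interior points gives $|\nabla W|\le Cd|W(x_0)|$ on a neighborhood of $x_0$ of fixed radius. Thus $|Q|\ge|W|\ge(3/4)^dM/2$ within distance $c/d$ of $x_0$. Choose $c_0$ so small that $c/d\ge r$ and $\lambda^{1/4}\le d^{-d}$. Then (3.4), Lemma 1(a) and $\|u_h\|^2\le2\Delta(u)/\lambda$ yield
$$\sup_B|u^j|\le C^dd^{-d/2}\{\Delta(u)/\lambda\}^{1/2}\le(\varepsilon/k)\{\Delta(u)/\lambda\}^{1/2}.$$
If $M=0$, Lemma 1(a) alone gives this bound. The identity $u^1=-\sum_{j\ne1}u^j$ completes the proof. ∎

### 3.2. Influence of One Observation

Replace $Z_1$ by an independent copy $Z_1'=(X_1',Y_1')$, and mark the resulting solution with primes. With $w=n\lambda h$ as in (2.2), define
$$I=E\big[1_B(X_1)1_B(X_1')\|w-w'\|^2\big].$$
Stability is usually used to bound the difference between test and training loss (Bousquet and Elisseeff (2002)). We use the same relation in the other direction.

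**Lemma 3.** *For all $n$ and all $\lambda\le\lambda_0$, we have $I\le e^{-c\omega\log\omega}$.*

**Proof.** Put $f_u=\ell_{g_\lambda+u}-\ell_{g_\lambda}$ and $\hat u=\hat g-g_\lambda$. Strong convexity in $h$ of the two objectives gives
$$n\lambda\|h-h'\|^2\le\ell_{\hat g'}(Z_1)-\ell_{\hat g}(Z_1)+\ell_{\hat g}(Z_1')-\ell_{\hat g'}(Z_1').$$
Multiply by the two indicators and take expectations. Subtracting $\ell_{g_\lambda}$ from every loss changes nothing. Symmetry in $Z_1,Z_1'$ and in the sample then gives
$$\frac I{2n\lambda}\le E\big[(P_n-P)1_B\cdot P(1_Bf_{\hat u})-P1_B\cdot(P_n-P)(1_Bf_{\hat u})\big]. \tag{3.5}$$

Let $V(\rho)$ and $V_B(\rho)$ be the suprema of $|(P_n-P)f_u|$ and $|(P_n-P)(1_Bf_u)|$ over $\|u\|_*\le\rho$. We claim that
$$\{EV(\rho)^4\}^{1/4}\le\frac{C\rho}{\sqrt n},\qquad\{EV_B(\rho)^2\}^{1/2}\le\frac{C\varepsilon d^{p/2}\rho}{\sqrt n}. \tag{3.6}$$
The function $f_u$ is a sum of 1-Lipschitz functions of the values $u^j(x)$, each vanishing at zero. By symmetrization and contraction (Ledoux and Talagrand (1991, Lemma 6.3 and Theorem 4.12)), it suffices to prove these moment bounds for the suprema of
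$$\Big|\frac1n\sum_i\epsilon_iu^j(X_i)\Big|\quad\text{and}\quad\Big|\frac1n\sum_i\epsilon_i1_B(X_i)u^j(X_i)\Big|,$$
where the $\epsilon_i$ are independent random signs.

For the first, the intercept of $u^j$ is at most $2\rho$ in modulus. The supremum is therefore at most $n^{-1}\rho(2|\sum_i\epsilon_i|+\|\sum_i\epsilon_iK_{X_i}\|)$, which has the required fourth moment. For the second, split $u^j$ into $T_du^j$ and a remainder. The polynomial is bounded by $2\varepsilon\rho$ on $B$ and lies in a space of dimension at most $(d+1)^p$. It contributes at most $2\varepsilon\rho\{(d+1)^p/n\}^{1/2}$ in $L^2$. By Lemma 1(a), the remainder at $x\in B$ is a linear functional of $u_h^j$ of norm at most $\varepsilon$. It contributes at most $\varepsilon\rho/\sqrt n$. This proves (3.6).

Let $\rho_s=2^s/(\lambda\sqrt n)$ for $s\ge0$. Optimality of $\hat g$ gives $\Delta(\hat u)\le(P-P_n)f_{\hat u}$. By Lemma 2, the event $\rho_{s-1}<\|\hat u\|_*\le\rho_s$ implies $V(\rho_s)\ge\lambda\rho_s^2/8$. By (3.6) it has probability at most $C2^{-4s}$. Summing over $s$, with the Cauchy–Schwarz inequality for the second bound, we get
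$$E\|\hat u\|_*^2\le\frac C{n\lambda^2},\qquad E|(P_n-P)(1_Bf_{\hat u})|\le\frac{C\varepsilon d^{p/2}}{n\lambda}.$$
Since $|P(1_Bf_{\hat u})|\le k\varepsilon\|\hat u\|_*$, the first term in (3.5) is at most $C\varepsilon/(n\lambda)$. Hence $I\le C\varepsilon d^{p/2}$, which proves the lemma. ∎

**Remark 1.** If $\lambda\le n^{-3}$, then $\|w\|^2\le2n^2\lambda\le2\lambda^{1/3}$. In this range Lemma 3 holds with $\omega=D$ whether or not $X$ is bounded.

### 3.3. Small Elbow Sets Force Large Influence

Let $0<\eta\le1$. Call observation $i$ *$\eta$-free* if the following three conditions hold.

1. $X_i\in B$.
2. It has an index in the upper set and none in the elbow set.
3. Some $\phi\in\mathcal H$ with $\|\phi\|\le1$ vanishes at all observations having an index in the elbow set, and $|\partial_1\phi(X_i)|\ge\eta$.

Let $\pi(\eta)$ be the probability that observation 1 is $\eta$-free.

**Lemma 4.** *Let $m\ge2$ be an integer with $m^p\le cn$, and let $\eta=(Cm)^{-2m}$. For every $\lambda>0$,*
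$$\Pr(|\mathcal E_\lambda|\le m^p/p!)\le C\pi(\eta)+Ce^{-cn}.$$

**Proof.** Call an observation *idle* if all its indices are in the lower set. We first show that, for some $\delta>0$ and with probability at least $1-Ce^{-cn}$, at least $\delta n$ observations in $B$ are not idle. The argument is one of sample compression (Littlestone and Warmuth (1986)).

Idle observations have zero multipliers, and they impose only upper bounds on the intercepts. For each $j$, retain one that gives the tightest such bound on $\beta^j$. Deleting any of the others, with $n\lambda$ held fixed, leaves the set of optimal solutions unchanged. Suppose that fewer than $\delta n$ observations in $B$ are not idle. Then $\hat g$ can be computed from the observations outside $B$ and a set $J$ of at most $\delta n+k$ observations in $B$. It has zero loss on all the remaining ones.

Condition on the covariates, and let $n_B$ of them lie in $B$. At any point at most one label has zero loss, and on $B$ every label has conditional probability at most $1-c$. For a fixed $J$, the event just described therefore has probability at most $(1-c)^{n_B-|J|}$. Also $n_B\ge cn$ except with exponentially small probability. For small $\delta$, a union bound over $J$ proves the assertion.

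Now suppose that $|\mathcal E_\lambda|\le m^p/p!$. The polynomials of degree at most $m$ form a space of larger dimension. Hence one of them, $Q$, vanishes at all elbow observations and has $[Q]=1$. We have
$$\partial_1(Qe^{-\gamma|x|^2})=Se^{-\gamma|x|^2},\qquad S=\partial_1Q-2\gamma x_1Q.$$
The coefficients satisfy $2\gamma Q_\nu=(\nu_1+2)Q_{\nu+2e_1}-S_{\nu+e_1}$. Downward induction on $\nu_1$ gives $[S]\ge(Cm)^{-m}$. By Lemma 1(b) and (c), after enlarging $C$, the set
$$\{x\in B:|S(x)|\le(Cm)^{-m}\}$$
has probability at most $\delta/8$. Such sets belong to a class of VC dimension at most $(2m+3)^p$. If $m^p/n$ is small enough, then with probability at least $1-Ce^{-cn}$ none of them contains more than $\delta n/4$ observations.

Take $\phi=Qe^{-\gamma|x|^2}/\|Qe^{-\gamma|x|^2}\|$. By Lemma 1(b), $|\partial_1\phi|\ge\eta$ on the rest of $B$. Thus, outside an event of probability $Ce^{-cn}$, the inequality $|\mathcal E_\lambda|\le m^p/p!$ implies that at least $3\delta n/4-m^p\ge\delta n/2$ observations are $\eta$-free. Their expected number is $n\pi(\eta)$, so Markov's inequality finishes the proof. ∎

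**Lemma 5.** *For all $n$, all $\lambda>0$ and all $0<\eta\le1$, we have $I\ge c\,\pi(\eta)^6\eta^8$.*

**Proof.** Fix $Z_2,\dots,Z_n$, a label $y$, a nonempty set $A$ of classes not containing $y$, and $\theta\in(0,1)$. Let $G$ be the set of $x\in B$ such that $q_y(x)\ge\theta$ and the observation $Z_1=(x,y)$ is $\eta$-free with upper indices $\{1\}\times A$. Suppose that $G$ is not empty. We bound from below the variation of $w=w(x)$ over $G$.

Define $T(x)\in\mathcal H_0$ by $T^j(x)=(1\{j\in A\}-|A|/k)K_x$, and put
$$\Gamma(h)=\inf_\beta\Big\{\sum_{i\ge2}\ell_{\beta+h}(Z_i)+\sum_{j\in A}\beta^j\Big\},$$
where $\sum_j\beta^j=1$. For $x\in G$, the loss of $Z_1$ equals $\sum_{j\in A}g^j(x)$ for all $g$ near the solution. By convexity, the component $h$ of that solution minimizes
$$\Gamma(h)+\langle T(x),h\rangle+\frac{n\lambda}2\|h\|^2. \tag{3.7}$$
In particular $\Gamma$ is finite at one point. Since the losses are Lipschitz, it is a finite continuous convex function.

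For every $x\in\mathbb R^p$, let $\Phi(x)$ be $n\lambda$ times the minimizer of (3.7). Then $\Phi=w$ on $G$, and monotonicity of $\partial\Gamma$ gives
$$\|\Phi(x)-\Phi(x')\|^2\le-\langle\Phi(x)-\Phi(x'),T(x)-T(x')\rangle.$$
Restrict attention to a line parallel to the first axis, and denote derivatives along it by dots. Both $\|\dot T\|$ and $\|\ddot T\|$ are bounded by $C$. Hence $\Phi$ is Lipschitz, and almost everywhere on the line
$$\|\dot\Phi\|\le C,\qquad\langle\dot\Phi,\dot T\rangle\le-\|\dot\Phi\|^2. \tag{3.8}$$

Split the part of $G$ on this line into finitely many pieces according to the three index sets. Let $x$ be a non-isolated point of its piece at which $\dot\Phi$ exists, and take $\phi$ from the definition of freedom at $x$. Choose $j\in A$. Define $v\in\mathcal H_0$ by $v^j=\phi$ and $v^y=-\phi$, with the other coordinates zero. By (2.2), throughout the piece,
$$\langle\Phi+T,v\rangle=-\sum_{i\ge2}(\alpha_i^j-\alpha_i^y)\phi(X_i).$$
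The right side is constant, because only elbow multipliers can vary and $\phi$ vanishes at their observations. Therefore $|\langle\dot\Phi(x),v\rangle|=|\partial_1\phi(x)|\ge\eta$. Since $\|v\|^2\le2$, (3.8) gives
$$\langle\dot\Phi,\dot T\rangle\le-\tfrac12\eta^2\,1_G\quad\text{almost everywhere on the line.} \tag{3.9}$$

Cut the line into intervals of length $\tau=c_2\theta\eta^2$, with $c_2$ small. Consider an interval in which $G$ has length at least $\theta\tau$, and let $x_0$ be its left endpoint. For any $\xi\in\mathcal H_0$, the function $f=\langle\Phi-\xi,\dot T(x_0)\rangle$ satisfies
$$\dot f\le-\tfrac12\eta^2\,1_G+C\tau$$
on the interval. Divide the part of $G$ in the interval into three consecutive parts of equal measure. From any point of the first part to any point of the third, $f$ decreases by at least
$$\eta^2\theta\tau/6-C\tau^2\ge\eta^2\theta\tau/12.$$
Thus $\|w-\xi\|\ge c\theta^2\eta^4$ throughout one of these two parts.

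Over all lines, the remaining intervals carry at most $C\theta$ of the volume of $G$. Since $q_y\ge\theta$ on $G$,
$$\int_G\|w(x)-\xi\|^2q_y(x)\,dx\ge c\theta^5\eta^8\{\operatorname{vol}(G)-C\theta\}.$$
Take $\xi=w'$, which does not depend on $Z_1$. Sum over $y$ and $A$, multiply by $1_B(X_1')$ and take expectations. The restriction $q_y\ge\theta$ removes probability at most $C\theta$, and the densities are bounded on $B$. Hence $I\ge c\theta^5\eta^8\{\pi(\eta)-C\theta\}$. Choosing $\theta$ to be a small multiple of $\pi(\eta)$ proves the lemma. ∎

We now compare the two estimates of $I$. Let $\omega$ be as in Lemma 3 or Remark 1, and take $m=\lfloor c_3\min(\omega,n^{1/p})\rfloor$ and $\eta=(Cm)^{-2m}$. If $m\ge2$, Lemmas 3 and 5 give
$$\pi(\eta)^6\le C(Cm)^{16m}e^{-c\omega\log\omega}.$$
For small $c_3$ the right side is at most $Ce^{-c\omega\log\omega/2}$, and Lemma 4 applies. If $m<2$, then $\min(\omega,n)$ is bounded, and the inequality below holds for a large enough $C$. We have proved the main result.

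**Theorem 1.** *Assume (A). Let $\omega=L/\log L$ if $X$ is bounded or $\lambda\le n^{-3}$, and let $\omega=\sqrt L$ otherwise. For every $n$ and every $\lambda\le\lambda_0$, with probability at least $1-Ce^{-cn}-Ce^{-c\omega\log\omega}$, every solution of (2.1) satisfies*
$$|\mathcal E_\lambda|\ge c\min\{n,\omega^p\}.$$

**Remark 2.** When $\omega=L/\log L$, the exceptional probability is at most $C(e^{-cn}+\lambda^c)$. The theorem concerns the solution itself. It therefore applies to any exact path algorithm that keeps one unknown for each elbow index, however the updates are organized.

## 4. Sharpness

For an upper bound we must prevent a coordinate of the solution from being almost identically zero. The second part of the next condition does this.

**(B)** $X$ has a bounded density, and $Ee^{a|X|^2}<\infty$ for some $a>0$. For each $j$, the event $\Pr(Y=j\mid X)>1-1/k$ has positive probability.

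**Lemma 6.** *Assume (B). With probability at least $1-Ce^{-cn}$, every solution at every $\lambda\le\lambda_0$ has $\max_ig^j(X_i)\ge1$ for all $j$.*

**Proof.** Functions of the form $Q^2e^{-\gamma|x|^2}$ approximate any indicator in $L^1(P)$. By (B), some nonnegative $\psi\in\mathcal H$ therefore satisfies
$$E\big[\psi(X)\big(1\{Y=j\}-(k-1)1\{Y\ne j\}\big)\big]>0.$$
By Hoeffding's inequality, the corresponding sample mean is at least $c$ with the stated probability.

Suppose that $g^j(X_i)<1$ for all $i$. Then each observation in class $j$ has $g^l(X_i)>0$, and so $\alpha_i^l=1$, for some $l\ne j$. By (2.2) and $\|w\|\le n\sqrt{2\lambda}$,
$$\sum_{Y_i=j}\psi(X_i)\le\sum_{l\ne j}\sum_i\alpha_i^l\psi(X_i)\le(k-1)\sum_i\alpha_i^j\psi(X_i)+Cn\sqrt\lambda .$$
Since $\alpha_i^j\le1\{Y_i\ne j\}$, this is impossible for small $\lambda$. ∎

**Theorem 2.** *Assume (B) and $n\ge2$. With probability at least $1-C/n$, the following bounds hold simultaneously for all $\lambda\le\lambda_0$ and all solutions of (2.1).*

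(a) *$|\mathcal E_\lambda|\le C\{(L+\log n)\log n\}^p$.*

(b) *If $X$ is bounded, then $|\mathcal E_\lambda|\le CD^p(1+\log n/\log D)^p$.*

(c) *If $X$ is bounded and $p=1$, then $|\mathcal E_\lambda|\le CD$.*

**Proof.** We may assume that $n$ is large. With probability at least $1-1/n$, all covariates lie in $RB$, where $R=C\sqrt{\log n}$ in case (a) and $R$ is constant in the other cases.

For an integer $d'\ge1$, consider those sets $\{x\in RB:|Q(x)|\le1\}$ with $\deg Q\le d'$ that have probability at most $n^{-3}$. Their VC dimension is at most $v=(2d'+1)^p$. We show that they contain few observations by using an enlarged second sample, as in Komlós, Pach and Woeginger (1992).

Draw $n^2-n$ further covariates. If one of these sets contains at least $5v$ original observations, it avoids all the new ones with probability at least $1/2$. Given the unordered $n^2$ points, a fixed trace of size at least $5v$ lies within the original sample with probability at most $n^{-5v}$. The probability that such a set exists is thus at most $2(n^2+1)^vn^{-5v}$. The sum over $d'$ is at most $C/n$. We exclude these events and the exceptional event of Lemma 6.

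Fix a solution and a class $j$. Let $x_0$ maximize $|g^j|$ on $RB$, so that $|g^j(x_0)|\ge1$. Take $d=\lceil C(L+\log n)\rceil$ in case (a), and $d=\lceil CD\rceil$ otherwise. By Lemma 1(a), $|g^j-T_dg^j|\le1$ on the complex ball of radius $12R$. Lemma 1(b), rescaled, gives
$$|g^j(z)|\le C^d|g^j(x_0)|\qquad(|z|\le12R).$$
If $p=1$, Jensen's formula bounds the number of zeros of $g^j$ in $RB$ by $Cd$. The covariates are almost surely distinct, so (c) follows.

In general, apply Lemma 1(c), rescaled, with $\tau=n^{-4}$. For $t=n^{-Cd}$, the set $\{x\in RB:|g^j(x)|\le2t\}$ has probability at most $n^{-3}$. By Lemma 1(a), $|g^j-T_{d'}g^j|\le t$ on $RB$ if we take $d'=\lceil Cd\log n\rceil$ in case (a), or $d'=\lceil CD(1+\log n/\log D)\rceil$ in case (b).

The set $\{x\in RB:|T_{d'}g^j(x)|\le t\}$ then contains all zeros of $g^j$ in $RB$ and has probability at most $n^{-3}$. It therefore contains fewer than $5(2d'+1)^p$ observations. Summing over $j$ proves (a) and (b). ∎

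Since $|\mathcal E_\lambda|\le n(k-1)$ always, Theorems 1 and 2 determine the order of the expected elbow size in two cases.

**Corollary 1.** *Assume (A) and (B), and let $X$ be bounded. Suppose that $p=1$, or that $L\ge n^a$ for a fixed $a>0$. For all large $n$ and all such $\lambda\le\lambda_0$,*
$$c\min\{n,(L/\log L)^p\}\le E|\mathcal E_\lambda|\le C\min\{n,(L/\log L)^p\},$$
*where $C$ may also depend on $a$.*

The two terms in the minimum meet when $L$ is of order $n^{1/p}\log n$. This is also the order at which the upper set becomes empty and the path is complete.

**Theorem 3.** *Assume (A), and let $X$ be bounded with a bounded density. With probability tending to one, the upper set is nonempty whenever $L\le cn^{1/p}\log n$, and empty whenever $L\ge Cn^{1/p}\log n$.*

**Proof.** If the upper set is empty, then $g^1\ge1$ on the observations of class 1 and $g^1\le0$ on the others. Suppose that $L\le cn^{1/p}\log n$. By Lemma 1(a) and $\|h\|^2\le2/\lambda$, a polynomial of degree at most $c'n^{1/p}$ then separates class 1 from the rest, where $c'\to0$ as $c\to0$. By (A), this binary problem has positive Bayes risk. For small $c$, the VC bound excludes such a separation with probability tending to one.

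For the other direction, choose for each $i$ a polynomial $Q_i$ of degree at most $Cn^{1/p}$ with $[Q_i]=1$. Let it vanish at all the other covariates and depend only on them. By Lemma 1, $|Q_i(X_i)|\ge\exp(-Cn^{1/p}\log n)$ for all $i$, with probability at least $1-1/n$. Interpolating with the functions $Q_ie^{-\gamma|x|^2}$ gives a feasible $g$ with $g^j(X_i)=1\{Y_i=j\}$ and
$$\|h\|^2\le H:=\exp(Cn^{1/p}\log n).$$
The optimal value of (2.1) is thus at most $\lambda H/2$.

Let $s$ be the common sum in (2.2). At the optimum,
$$nP_n\ell_g=\sum_{i,j}\alpha_i^jg^j(X_i)=s-n\lambda\|h\|^2,$$
so $s\le n\lambda H$. If $\lambda<1/(nH)$, no multiplier equals one, and the upper set is empty. ∎

## 5. The Three-Class Example

In the example of Lee and Cui (2006), $p=2$ and $k=3$. Two classes are normal with means $(3,0)$ and $(-1,1)$. The other is an equal mixture of normals with means $(0,3)$ and $(1,1)$. All covariance matrices are the identity. We draw the labels independently with equal probabilities, whereas their simulation fixed the class sizes.

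The densities are positive and continuous, and each class has conditional probability tending to one along a coordinate half-axis. Conditions (A) and (B) therefore hold. With the probabilities stated in Theorems 1 and 2, we have for each $\lambda\le\lambda_0$
$$|\mathcal E_\lambda|\ge c\min\{n,L\},$$
and, if also $\lambda\le n^{-3}$,
$$c\min\{n,(L/\log L)^2\}\le|\mathcal E_\lambda|\le C(L\log n)^2.$$

The first bound is linear in $\log(1/\lambda)$ until it reaches order $n$, in keeping with the steady rise in their Figure 5.6. The plateau in that figure cannot be final at a polynomially small $\lambda$ in large samples. For any fixed $a>0$, with probability tending to one, the elbow size at $\lambda=n^{-a}$ lies between constant multiples of $\log n$ and $(\log n)^4$. At $L=\sqrt n\log n$ it is at least $cn$.

## 6. Discussion

These bounds quantify the saving from early stopping. Under (A) and (B), the elbow sets have polylogarithmic size throughout $n^{-a}\le\lambda\le\lambda_0$, while completing the path requires linear systems with a number of unknowns proportional to $n$. A rule that waits for the elbow size to reach its final order will therefore pass every polynomially small value of $\lambda$.

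Our constants are not explicit, so the results do not locate the bend seen at $n=300$, and they do not exclude temporary plateaus. The lower bound holds at each fixed $\lambda$ and concerns the total over the classes. Its division among the classes and its dependence on $k$ remain open. For $p\ge2$ and polynomially small $\lambda$, the upper and lower bounds differ by powers of $\log n$. In the proof of Theorem 2 this loss comes from allowing a coordinate of the solution to vanish to high order, and it would be useful to know which distributions rule that out.
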